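# Distribution-Free Ambiguity Sets and the Price of Prediction-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning has recently been extended to distributionally robust optimization (DRO), where it fits the ambiguity set to the downstream problem and outperforms prediction-focused sets in experiments. However, it has remained unclear whether this advantage would survive against the best possible prediction-focused method. We answer this question in the minimax sense for bounded costs, $N$ independent samples, and ambiguity sets with distribution-free coverage of at least $3/4$. The main result is a complete class theorem. Every such set is matched by a ball of fixed shape around the empirical distribution. The ball has the same coverage guarantee, and on every cost in a given separable class its worst-case median overestimate is larger by at most an absolute constant factor. Consequently, the optimal prediction-focused regret has the order of the uniform deviation of the whole cost class, even on problems with one binary decision. On those problems, a decision-focused set with one moment constraint has regret $O(N^{-1/2})$ at any fixed coverage level. As an application, we treat convex Lipschitz costs in dimension $d\ge5$, with $k$ uniform covariates and Lipschitz conditional distributions. If the set may use $b$ bits of information about the problem, the minimax regret on binary problems has order $N^{-1/(k+2)}+(N^{d/(d+2k)}+b)^{-2/d}$.

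## 1. Introduction

Data-driven decisions are usually made in two steps: something is learned about the uncertainty, and an optimization problem is then solved. In DRO, the first step produces an ambiguity set, a family of distributions meant to contain the true one (Delage & Ye, 2010; Mohajerin Esfahani & Kuhn, 2018). The conventional construction is prediction-focused. It looks at the data but not at the problem to be solved.

Ma, Ning and Du (2024) made the ambiguity set the trainable input of a differentiable DRO layer, with the aim of obtaining better decisions without giving up robustness. In their experiments, decision-focused sets beat even a prediction-focused benchmark that was given the true conditional moments. This raises the question of whether decision focus is necessary for that aim.

On the statistical side, existing comparisons concern particular constructions. A Wasserstein ball that covers the true distribution needs radius of order $N^{-1/d}$ in dimension $d\ge3$, whereas task-aware sets reach $N^{-1/2}$ up to logarithms (Fang et al., 2026). Such comparisons leave open whether some other prediction-focused set, perhaps randomized or produced by a neural network, closes the gap.

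On the decision side, lower bounds for estimating a distribution do not settle the matter. They show that the set is loose in some direction, which may depend on the data. A decision problem is fixed in advance and may involve only one direction. Indeed, the empirical distribution alone has regret $O(N^{-1/2})$ on every fixed binary problem with bounded cost. What it lacks is a guarantee.

This paper determines the price of that guarantee. We consider bounded costs and independent samples. We call a method *honest* if its set covers the true distribution with probability at least $1-\delta\ge3/4$, for every distribution in the model. Our contributions are as follows.

- **A complete class theorem.** Any method that is honest for all distributions is matched by a fixed-shape ball around the empirical distribution. The match holds up to an absolute constant in worst-case median conservatism, on every cost in a separable class (Theorem 4.2).
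- **The price of prediction focus.** For every separable cost class of bounded oscillation, we determine up to absolute constants the minimax regret of honest prediction-focused and decision-focused sets on binary problems (Theorem 4.4).
- **A bound at each distribution.** At any single distribution, a prediction-focused set that is honest for all distributions still pays, up to $O(1/N)$, the upward uniform deviation at sample size $4N^2$ (Theorem 4.5).
- **Contextual rates.** For convex Lipschitz costs in dimension at least five, under a Lipschitz contextual model, we find the order of the optimal regret as a function of the information that the set may use about the problem (Theorem 5.1).

## 2. Related Literature

**Decision-focused ambiguity sets.** Besides Ma et al. (2024), trainable sets have been studied by Wang et al. (2023) for robust optimization and by Ohnemus et al. (2025) for optimal transport. Guo (2026) reports coverage below the nominal level after decision-aware tuning. Schuurmans and Patrinos (2023) build a confidence set around the cost of a candidate decision, and Fang et al. (2026) use an integral probability metric generated by the costs of the problem. Our upper bounds use these last two constructions. The new results here are the complete class theorem and the matching lower bounds.

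**Guarantees without coverage.** Lam (2019) and Gao (2023) obtain out-of-sample guarantees from sets too small to contain the true distribution. Their radii are calibrated to the class of losses at hand. Proposition 3.4 shows that a single set giving this guarantee for all problems must be honest in our sense.

**Optimality of ambiguity sets.** Van Parys et al. (2021) show that relative entropy balls are least conservative when disappointment must decay at a prescribed exponential rate. Their result is asymptotic. Ours loses a constant factor but holds at finite sample sizes, where the complexity of the cost class matters.

**Honest confidence sets.** Limits on honest inference go back to Li (1989) and Low (1997). We combine the hypercube of Assouad (1983) with the blowing-up inequality (Marton, 1986; McDiarmid, 1989). The resampling step in Theorem 4.5 follows Barber (2020).

The closest earlier result is due to Gupta (2019). In a finite-dimensional Bayesian model, he shows that confidence regions are asymptotically larger than necessary by the square root of the dimension. We are not aware of an earlier finite-sample bound that applies to every honest construction and to general cost classes.

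## 3. Background

### 3.1. Decision-Making under Uncertainty

Let $\Xi$ be a Polish space and $\mathcal P$ the set of Borel probability measures on it. Write $Pc=\mathbb E_{y\sim P}\,c(y)$ and $\operatorname{osc}(c)=\sup c-\inf c$. The empirical distribution of $N$ independent samples from $P$ is $\widehat P_N$. The relation $\asymp$ means that the ratio of the two sides lies between two positive constants. The following assumption holds throughout.

**Assumption 3.1.** $\mathcal C$ is a nonempty class of bounded Borel functions on $\Xi$ that is separable in the supremum norm. Moreover, $N\ge2$ and $0<\delta\le1/4$.

A *decision problem* consists of a set $\mathcal X$ and a cost $\ell(x,y)$. Each $\ell(x,\cdot)$ must be a constant, or a member of $\mathcal C$ plus a constant. For a nonempty set $U\subset\mathcal P$, DRO selects
$$\hat x\in\operatorname*{arg\,min}_{x\in\mathcal X}h_U(\ell(x,\cdot)),\qquad h_U(c):=\sup_{Q\in U}Qc .$$
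The regret is $P\ell(\hat x,\cdot)-\inf_xP\ell(x,\cdot)$.

Our lower bounds need only the *binary problems* $(c,t)$, where $c\in\mathcal C$, $t\in\mathbb R$, and
$$\ell(x,y)=x\,(c(y)-t),\qquad x\in\{0,1\}.$$
Here one accepts or declines a contract that pays $t$ and costs $c(y)$. DRO declines if $h_U(c)>t$ and accepts if $h_U(c)<t$. Its regret is therefore at most $|h_U(c)-Pc|$. When $c$ is a maximum of affine functions, $\ell$ is a two-stage linear cost of the kind used by Ma et al. (2024).

### 3.2. Prediction-Focused and Decision-Focused Rules

**Definition 3.2.** A *rule* maps the data, an independent random seed and the decision problem to a nonempty set $U\subset\mathcal P$. It is a *$b$-bit rule* if it first computes a list of at most $2^b$ sets from the data and the seed alone, and then returns one of them. The choice from the list may depend on the data, the seed and the problem. A $0$-bit rule is *prediction-focused*. An unrestricted rule is *decision-focused*, written $b=\infty$.

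No restriction is placed on the form of the sets or on computation. We assume only that the choice from the list and all values $h_U(c)$ are Borel functions of the data and the seed.

### 3.3. Coverage

**Definition 3.3.** A set $U$ *covers* $P$ if $Pc\le h_U(c)$ for all $c\in\mathcal C$. A rule is *honest* if, for every $P\in\mathcal P$ and every problem, its set covers $P$ with probability at least $1-\delta$.

Covering is implied by $P\in U$. Our lower bounds assume only covering, while our upper bounds achieve $P\in U$. For prediction-focused rules, honesty is just the usual out-of-sample guarantee.

**Proposition 3.4.** *A prediction-focused rule is honest if and only if the following holds for every $P$ and every problem with finite $\mathcal X$: with probability at least $1-\delta$, all DRO solutions satisfy $P\ell(\hat x,\cdot)\le h_U(\ell(\hat x,\cdot))$.*

*Proof.* See Appendix B.1. ∎

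We measure performance by
$$\operatorname{Reg}(U,P)=\sup_{c\in\mathcal C,\;t\in\mathbb R}\mathbb E\big[\text{regret on }(c,t)\big],\qquad R_b=\inf_{\text{honest $b$-bit }U}\ \sup_{P}\ \operatorname{Reg}(U,P).$$
The supremum over problems is outside the expectation, so the problem is fixed before the data are drawn.

## 4. A Complete Class of Ambiguity Sets

We first measure how much a rule overestimates each individual cost.

**Definition 4.1.** The *conservatism* of a prediction-focused rule on $c$ is
$$w_P(c)=\min\big\{v\ge0:\ \Pr\nolimits_P[h_U(c)>Pc+v]\le\tfrac12\big\},\qquad w(c)=\sup_{P\in\mathcal P}w_P(c).$$

The function $w$ describes one cost at a time. The main theorem shows that honesty turns it into a simultaneous bound on the empirical process.

**Theorem 4.2 (Complete class).** *Suppose Assumption 3.1 holds, and let $U$ be an honest prediction-focused rule with conservatism $w$.*

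*(i) For every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\widehat P_Nc-Pc|\le 8\,w(c)+\operatorname{osc}(c)\,\frac{76+\sqrt{2\log(1/\beta)}}{\sqrt N}\qquad\text{for all }c\in\mathcal C .$$

*(ii) For every $P$, the ball*
$$B=\big\{Q\in\mathcal P:\ |Qc-\widehat P_Nc|\le470\,w(c)\ \text{ for all }c\in\mathcal C\big\}$$
*contains $P$ with probability at least $1-\delta$. On that event, $h_B(c)-Pc\le940\,w(c)$ for all $c\in\mathcal C$. In particular, $B$ is honest and has conservatism at most $940\,w$.*

*Proof.* See Appendix B.3. ∎

Thus, up to a constant factor, the attainable conservatism functions are exactly the distribution-free simultaneous bounds on $|\widehat P_Nc-Pc|$. Moving the center, randomizing, or learning the shape from data cannot do better. The theorem also applies to a decision-focused rule once its problem is held fixed. In the worst case over distributions, the one useful freedom is to fit the shape of the ball to the problem.

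### 4.1. The Ghost Argument

The difficulty is that a rule may be loose on different costs in different runs. We must find one cost on which it is loose in most runs.

A *hypercube model* consists of distributions $\nu_j^+,\nu_j^-$ for $j\in[M]$, and a sampling scheme indexed by $\varepsilon\in\{\pm1\}^M$. The distribution to be covered is $P_\varepsilon=\frac1M\sum_j\nu_j^{\varepsilon_j}$. The data are generated in two steps.

1. Hidden labels $J_1,\dots,J_N\in\{0,\dots,M\}$ are drawn independently. Each $j\ge1$ has the same probability $q\le1/N$, which does not depend on $\varepsilon$.
2. The observations are drawn independently given the labels. The law of the $i$th observation depends only on $J_i$ and, if $J_i\ge1$, on $\varepsilon_{J_i}$.

Independent sampling from $P_\varepsilon$ with $M\ge N$ is an example. Let $\bar P$ be the average of all the $P_\varepsilon$, and put
$$\Delta_j(c)=\nu_j^+c-\nu_j^-c,\qquad\alpha(c)=\max_j|\Delta_j(c)|,\qquad\Gamma(\varepsilon,c)=\frac1M\sum_j\varepsilon_j\Delta_j(c).$$
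Then $P_\varepsilon c=\bar Pc+\frac12\Gamma(\varepsilon,c)$.

The data leave a constant fraction of the signs undetermined, so an honest set covers many of their completions. By concentration of measure, these completions come close to almost every *ghost* sign vector drawn independently of the data. A cost aligned with the ghost is therefore overestimated, although it was chosen in advance.

**Lemma 4.3.** *Consider a hypercube model and a $b$-bit rule with $b<\infty$. Suppose the rule covers $P_\varepsilon$ with probability at least $3/4$ for every $\varepsilon$ and every binary problem. Put $s=\sqrt{(b+1)/M}$. Then there is a set $G$ containing at least three quarters of $\{\pm1\}^M$ with the following property.*

*For every $\gamma\in G$ and $c\in\mathcal C$ with $\Gamma(\gamma,c)>0$, there are $t$ and $\varepsilon$ such that, on the problem $(c,t)$ under $\varepsilon$,*
$$\Pr[h_U(c)>t]>\tfrac12\qquad\text{and}\qquad t-P_\varepsilon c\ge\tfrac18\Gamma(\gamma,c)-9s\,\alpha(c).$$
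*In particular, the expected regret there is at least $\frac12\big(\frac18\Gamma(\gamma,c)-9s\,\alpha(c)\big)$.*

*Proof.* See Appendix B.2. ∎

### 4.2. The Price of Prediction Focus

Define
$$D=\sup_{c\in\mathcal C}\operatorname{osc}(c),\qquad\mathcal E_N=\sup_{P\in\mathcal P}\mathbb E\sup_{c\in\mathcal C}|\widehat P_Nc-Pc|,\qquad\tau=\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}N}\Big\}.$$

**Theorem 4.4.** *Suppose Assumption 3.1 holds and $D<\infty$. With absolute constants:*

*(i) $R_0\asymp\mathcal E_N+D\tau$. The upper bound is attained by a ball that has expected regret $O(\mathcal E_N+D\tau)$ on every decision problem.*

*(ii) $R_\infty\asymp D\tau$. The upper bound is attained by a set with one moment constraint.*

*(iii) For every finite $b$, $\ R_b\ge\frac1{16}\mathcal E_N-5D\sqrt{(b+1)/N}$.*

*Proof.* See Appendix B.4. ∎

By (i), the worst binary problem is as hard for an honest prediction-focused set as the worst problem of any size. By (ii), a decision-focused set pays only for the cost at hand.

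The one-constraint construction extends to general mixed-integer problems, following the idea of Schuurmans and Patrinos (2023). Let $\tilde x$ be any decision computed from separate data. Put $\tilde c=\ell(\tilde x,\cdot)$ and $a=D\sqrt{\log(2/\delta)/(2N)}$, and take $U=\{Q:Q\tilde c\le\widehat P_N\tilde c+a\}$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $P\in U$ and
$$P\ell(\hat x,\cdot)\le h_U(\ell(\hat x,\cdot))\le h_U(\tilde c)\le P\tilde c+2a .$$
With decision focus, coverage therefore costs an additive $2a$ over any learning method.

### 4.3. A Bound at Each Distribution

The preceding results take the worst case over $P$. One might hope that a learned set does much better when $P$ is well behaved. The next theorem limits this gain.

**Theorem 4.5.** *Suppose Assumption 3.1 holds. Let $U$ be an honest prediction-focused rule using $N$ samples, and fix any $P\in\mathcal P$. With probability at least $3/4$ over $4N^2$ independent draws from $P$,*
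$$\widehat P_{4N^2}c-Pc\le w_P(c)+\frac{2\operatorname{osc}(c)}N\qquad\text{for all }c\in\mathcal C .$$
*If $D<\infty$, then*
$$\operatorname{Reg}(U,P)\ge\frac12\Big(\mathbb E\sup_{c\in\mathcal C}\big(\widehat P_{4N^2}c-Pc\big)-\frac{3D}N\Big).$$

*Proof.* See Appendix B.5. ∎

The sample size $4N^2$ cannot be replaced by $o(N^2)$ in general. Take $\delta=1/4$, let $P$ be uniform on $K$ points, and let $\mathcal C$ contain all $[0,1]$-valued functions. Uniformity can be tested at total variation distance $1/4$, with error probability $1/4$, from $N=O(\sqrt K)$ samples (Paninski, 2008). Consider the rule that returns the total variation ball of radius $1/4$ around $P$ if the test accepts, and $\mathcal P$ otherwise. It is honest and has $w_P\le1/4$. Yet the uniform deviation tends to $1$ at sample sizes $o(K)$.

## 5. Application: Contextual Distributionally Robust Decision-Making

We now turn to the contextual setting of Ma et al. (2024). Let $\Xi=[0,1]^d$, and let $\mathcal C$ consist of the convex $1$-Lipschitz functions with $c(0)=0$. This normalization is harmless, since constants can be absorbed into $t$.

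The data are $N$ independent pairs $(z_i,y_i)$. The covariate $z$ is uniform on $[0,1]^k$, and the conditional distributions satisfy
$$|P_zc-P_{z'}c|\le\|z-z'\|_\infty\qquad\text{for all }c\in\mathcal C .\tag{1}$$
The case $k=0$ means that there is no covariate. Fix a query point $z_0\in[0,1]^k$. Honesty and regret now refer to $P_{z_0}$, and both are taken over all joint distributions in this model. Write $R_b^{\mathrm{ctx}}$ for the resulting minimax regret on binary problems.

**Theorem 5.1.** *Fix $d\ge5$, $k\ge0$ and $\delta\in(0,1/4]$. For all $N\ge2$ and $b\in\{0,1,\dots,\infty\}$,*
$$R_b^{\mathrm{ctx}}\asymp N^{-1/(k+2)}+\big(N^{d/(d+2k)}+b\big)^{-2/d},$$
*with constants depending only on $d$, $k$ and $\delta$. The lower bound remains true if all conditional densities are known to be at most $2^{d+1}$. For finite $b$, it is attained by costs with $O(N^{d/(d+2k)}+b)$ affine pieces.*

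*Proof.* See Appendix B.6. ∎

The optimal prediction-focused rate is thus $N^{-2/(d+2k)}$. The optimal decision-focused rate is $N^{-1/(k+2)}$, whose exponent does not depend on $d$. Without covariates, the formula reads
$$N^{-1/2}+(N+b)^{-2/d},$$
so in the second term one bit about the problem is worth about one sample.

The theorem also limits trainable layers. If the problem influences the set only through $p$ numbers of fixed precision, then $b=O(p)$. An honest layer that tunes only a radius or a $d\times d$ transport metric in this way cannot improve on the optimal prediction-focused rate.

## 6. Examples

In this section there are no covariates and $\delta$ is fixed.

### 6.1. Portfolio Costs and Lipschitz Costs

Let $\Xi=[-1,1]^d$ and $\mathcal C=\{y\mapsto-x^\top y:x\ge0,\ \mathbf 1^\top x=1\}$. The uniform deviation is the largest error among $d$ sample means, so $\mathcal E_N\asymp\min\{1,\sqrt{\log(2d)/N}\}$. By Theorem 4.4, decision focus gains only a factor of order $\sqrt{\log(2d)}$ when $N\ge\log(2d)$.

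Now let $\mathcal C$ consist of all $1$-Lipschitz functions on $[0,1]^d$, with $d\ge3$ fixed. Then $\mathcal E_N\asymp N^{-1/d}$ (Dudley, 1969; Fournier & Guillin, 2015), and the ball in Theorem 4.4(i) is a Wasserstein ball. For these costs, no honest prediction-focused set improves its rate.

### 6.2. Convex Costs

In high dimension, prediction-focused regret stays bounded away from zero, while Theorem 4.4(ii) still gives $R_\infty=O(N^{-1/2})$.

**Proposition 6.1.** *Let $\mathcal C$ be the convex $1$-Lipschitz functions on the unit ball of $\mathbb R^d$. Suppose $d\ge8\log(2N^2)$ and $N\ge144^2(b+1)$. Then every honest $b$-bit rule has expected regret at least $1/64$ for some distribution and some binary problem whose cost has $N+1$ affine pieces.*

The dependence on dimension also persists at every fixed regular distribution.

**Proposition 6.2.** *Let $\Xi$ and $\mathcal C$ be as in Section 5, with $d\ge5$. Let $P$ have a density bounded between two positive constants. There is $\kappa>0$ such that, for all sufficiently large $N$, every honest prediction-focused rule has $\operatorname{Reg}(U,P)\ge\kappa N^{-4/d}$.*

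For $d\ge9$, this is slower than the decision-focused rate.

*Proofs.* See Appendix B.7. ∎

## 7. Discussion of Limitations

The separation is a price of honesty. If only an out-of-sample guarantee for a small known problem is needed, a small ball can suffice (Gao, 2023). In particular, the bounds for $b\ge1$ require coverage, because Proposition 3.4 concerns only $b=0$.

Regret is taken in the worst case over costs, and the hard convex costs grow in size with $N$. For restricted classes, the gain can be modest, as the portfolio example shows. We do not know whether the exponent in Proposition 6.2 is optimal.

Finally, the constants in Theorem 4.2 are large, and the ball there need not be computationally tractable. We do not treat unbounded costs or the gradient-based training of DRO layers.

## 8. Conclusion

For bounded costs and distribution-free coverage, fixed-shape balls around the empirical distribution form a complete class, up to a constant factor in worst-case conservatism. An honest prediction-focused set must therefore pay, on a single binary problem, for the complexity of all the costs it might face. A decision-focused set avoids this price while keeping its coverage.

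## References

- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Delage, E., and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* 58.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Fang, L., Cheng, J., Hanasusanto, G. A., and Wang, Y. (2026). Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.
- Fournier, N., and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
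- Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.* 71.
- Guntuboyina, A., and Sen, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* 59.
- Guo, J. (2026). Learning predictive ambiguity sets for decision-focused distributionally robust optimization. arXiv:2607.09820.
- Gupta, V. (2019). Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Sci.* 65.
- Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Oper. Res.* 67.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Ma, X., Ning, C., and Du, W. (2024). Differentiable distributionally robust optimization layers. *ICML*. arXiv:2406.16571.
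- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- Mohajerin Esfahani, P., and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.
- Ohnemus, J., Fochesato, M., Zuliani, R., and Lygeros, J. (2025). Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets. arXiv:2509.12689.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Schuurmans, M., and Patrinos, P. (2023). Distributionally robust optimization using cost-aware ambiguity sets. arXiv:2303.09408.
- Van Parys, B., Mohajerin Esfahani, P., and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Sci.* 67.
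- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Wang, I., Van Parys, B., and Stellato, B. (2023). Learning decision-focused uncertainty sets in robust optimization. arXiv:2305.19225.

## A. Supplementary Background Material

### A.1. Concentration

Let $F$ be a function of $n$ independent variables that changes by at most $a$ when one variable changes. Then $\operatorname{Var}F\le na^2/4$, and each one-sided deviation of size $v$ from $\mathbb EF$ has probability at most $e^{-2v^2/(na^2)}$ (McDiarmid, 1989; Boucheron et al., 2013).

Apply this to the Hamming distance $d_H(\cdot,A)$, where $A$ has product measure at least $\theta$. The lower tail gives the first bound below, and the upper tail then gives the second:
$$\mathbb E\,d_H(\cdot,A)\le\sqrt{\tfrac n2\log\tfrac1\theta},\qquad\Pr\Big[d_H(\cdot,A)>\sqrt{\tfrac n2}\Big(\sqrt{\log\tfrac1\theta}+\sqrt u\Big)\Big]\le e^{-u}.\tag{2}$$

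### A.2. Two-Point Testing

Suppose an event has probability at most $\delta$ under a law $L_1$ and at least $1/2$ under $L_0$. By the data processing inequality,
$$\mathrm{KL}(L_0\|L_1)\ge\tfrac12\log\frac1{4\delta(1-\delta)}\ge\tfrac1{10}\log\frac1\delta .\tag{3}$$
The second inequality holds because $4\delta^{4/5}(1-\delta)\le1$ on $(0,1/4]$.

Given distinct points $y^+,y^-$, let $P_0$ give them masses $(\frac12,\frac12)$ and let $P_1$ give them masses $(\frac12+\lambda,\frac12-\lambda)$, where $\lambda=\tau/7$. Then
$$N\,\mathrm{KL}(P_0\|P_1)=-\tfrac N2\log(1-4\lambda^2)\le4N\lambda^2<\tfrac1{10}\log\tfrac1\delta .$$
By (3), for events determined by $N$ samples and the seed,
$$\Pr\nolimits_{P_1}[E]\le\delta\quad\Longrightarrow\quad\Pr\nolimits_{P_0}[E]<\tfrac12 .\tag{4}$$

### A.3. Entropy of Convex Functions

The class $\mathcal C$ of Section 5 has an $\eta$-net in the supremum norm of cardinality at most $\exp(C_d\eta^{-d/2})$ (Bronshtein, 1976; Guntuboyina & Sen, 2013). The net may be taken inside $\mathcal C$. For $d\ge5$, Dudley's entropy integral truncated at $\eta=n^{-2/d}$ (Wainwright, 2019, Chapter 5) gives
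$$\mathcal E_n\le C_d'\,n^{-2/d}.\tag{5}$$

### A.4. Measurability

The maps $c\mapsto Pc$, $h_U(c)$, $w_P(c)$, $w(c)$ and $\operatorname{osc}(c)$ are Lipschitz in the supremum norm. Events quantified over $\mathcal C$ can therefore be checked on a countable dense subset. In Appendix B.5, Hamming neighborhoods of Borel sets are analytic, and hence universally measurable.

## B. Proofs

### B.1. Proof of Proposition 3.4

Honesty clearly implies the guarantee. Conversely, fix $P$ and a finite set $F\subset\mathcal C$. Consider the problem with $\mathcal X=F$ and $\ell(c,y)=c(y)-Pc$. Every decision has true expected cost zero, and the DRO value is $\min_{c\in F}(h_U(c)-Pc)$. The guarantee therefore says that $Pc\le h_U(c)$ for all $c\in F$, with probability at least $1-\delta$. Since $U$ does not depend on $F$, we may let $F$ increase to a countable dense subset of $\mathcal C$. ∎

### B.2. Proof of Lemma 4.3

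Draw $\varepsilon$ uniformly. Let $S\subset[M]$ be the set of nonzero labels that occur. Let $\omega$ consist of the labels, the signs $\varepsilon_S$, the data and the seed. Given $\omega$, the signs outside $S$ are uniform, and the list $U_1,\dots,U_L$ is fixed, with $L\le2^b$. Define
$$A_l(\omega)=\{\eta\in\{\pm1\}^M:\ \eta_S=\varepsilon_S,\ U_l\text{ covers }P_\eta\},\qquad\mu_l(\omega)=\Pr[\varepsilon\in A_l(\omega)\mid\omega].$$

**Step 1: the set $G$.** For $\gamma\in\{\pm1\}^M$, let $\zeta$ agree with $\varepsilon$ on $S$ and with $\gamma$ outside $S$. Call $(\gamma,\omega)$ *bad* if some $l$ satisfies $\mu_l(\omega)\ge1/6$ and $d_H(\zeta,A_l(\omega))>3Ms$. We have
$$\sqrt{M/2}\,\Big(\sqrt{\log6}+\sqrt{\log(40\cdot2^b)}\Big)\le3\sqrt{M(b+1)}=3Ms .$$
Apply (2) to the coordinates outside $S$ and take a union bound over $l$. For every $\omega$, at most a fraction $1/40$ of the vectors $\gamma$ are bad. By Fubini's theorem and Markov's inequality, the set
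$$G=\{\gamma:\ \Pr\nolimits_\omega[(\gamma,\omega)\text{ is bad}]\le\tfrac1{10}\}$$
contains at least three quarters of the cube. It does not depend on the decision problem.

**Step 2: the selected set comes close to the ghost.** Fix $\gamma\in G$ and $c$ with $\Gamma:=\Gamma(\gamma,c)>0$. Write $\alpha=\alpha(c)$, which is positive, and set
$$t=\bar Pc+\tfrac18\Gamma-6s\alpha .$$
Let $l(\omega)$ be the index selected on the problem $(c,t)$. Coverage gives $\mathbb E\mu_{l(\omega)}(\omega)\ge3/4$, so $\Pr[\mu_{l(\omega)}(\omega)<1/6]\le3/10$.

Hence, with probability at least $6/10$, the selected set covers some $P_\eta$ with $d_H(\eta,\zeta)\le3Ms$. Changing one sign changes $P_\eta c$ by at most $\alpha/M$. On this event,
$$h_U(c)\ge\bar Pc+\tfrac12\Gamma(\zeta,c)-3s\alpha .\tag{6}$$

**Step 3: the hybrid keeps part of the ghost's correlation.** A given index lies outside $S$ with probability $p=(1-q)^N\ge1/4$. Two given indices both lie outside $S$ with probability $p_2=(1-2q)^N\le p^2$. Since $\varepsilon$ is independent of $S$, we have $\mathbb E\,\Gamma(\zeta,c)=p\Gamma$.

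Write $\Delta_j=\Delta_j(c)$. Conditioning on $S$ gives
$$M^2\operatorname{Var}\Gamma(\zeta,c)=(1-p)\sum_j\Delta_j^2+(p-p_2)\sum_j\Delta_j^2+(p_2-p^2)\Big(\sum_j\gamma_j\Delta_j\Big)^2\le M\alpha^2 .$$
Also, $\Gamma(\varepsilon,c)$ has mean zero and variance at most $\alpha^2/M$. By Chebyshev's inequality and $M^{-1/2}\le s$, each of the events
$$\Gamma(\zeta,c)\ge\tfrac14\Gamma-5s\alpha,\qquad\Gamma(\varepsilon,c)\le5s\alpha\tag{7}$$
fails with probability at most $1/25$.

**Step 4: conclusion.** With probability at least $6/10-2/25>1/2$, both (6) and (7) hold. In that case,
$$h_U(c)\ge\bar Pc+\tfrac18\Gamma-\tfrac{11}2s\alpha>t,\qquad t-P_\varepsilon c\ge\tfrac18\Gamma-9s\alpha .$$
The second inequality involves only $\varepsilon$. So some fixed $\varepsilon$ satisfies it and has $\Pr[h_U(c)>t]>1/2$. When $h_U(c)>t$, DRO declines, and its regret is $(t-P_\varepsilon c)_+$. ∎

### B.3. Proof of Theorem 4.2

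**(i)** Fix arbitrary points $y_j^+,y_j^-$ for $j\in[N]$. Apply Lemma 4.3 with $M=N$, $b=0$ and $\nu_j^\pm$ the point masses at $y_j^\pm$. Here $\alpha(c)\le\operatorname{osc}(c)$.

The conclusion $\Pr[h_U(c)>t]>1/2$ forces $w(c)>t-P_\varepsilon c$. Therefore
$$\Gamma(\gamma,c)\le8w(c)+\frac{72\operatorname{osc}(c)}{\sqrt N}\qquad\text{for all }\gamma\in G,\ c\in\mathcal C .$$
This is trivially true also when $\Gamma(\gamma,c)\le0$.

Now let $\varepsilon$ be uniform, and apply (2) with $\theta=3/4$ and $e^{-u}=3\beta/8$. With probability at least $1-3\beta/4$, both $\varepsilon$ and $-\varepsilon$ lie within Hamming distance
$$\tfrac{\sqrt N}2\big(3+\sqrt{2\log(1/\beta)}\big)$$
of $G$. Changing one sign changes $\Gamma$ by at most $2\operatorname{osc}(c)/N$. Setting
$$W(c)=8w(c)+\operatorname{osc}(c)\,\frac{75+\sqrt{2\log(1/\beta)}}{\sqrt N},$$
we obtain, for every choice of the points,
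$$\Pr\nolimits_\varepsilon\big[\exists c:\ |\Gamma(\varepsilon,c)|>W(c)\big]\le\tfrac34\beta .\tag{8}$$

It remains to symmetrize. Let $\widehat P_N'$ be the empirical distribution of an independent second sample. Take $y_j^-$ and $y_j^+$ to be the $j$th points of the two samples. Swapping points within pairs preserves the joint law, so (8) gives
$$\Pr\big[\exists c:\ |\widehat P_N'c-\widehat P_Nc|>W(c)\big]\le\tfrac34\beta .$$

Suppose the first sample satisfies $|\widehat P_Nc-Pc|>W(c)+\operatorname{osc}(c)/\sqrt N$ for some $c$. For that $c$, Chebyshev's inequality gives $|\widehat P_N'c-Pc|\le\operatorname{osc}(c)/\sqrt N$ with conditional probability at least $3/4$. The last displayed event then occurs. Hence the event supposed for the first sample has probability at most $\beta$, which proves (i).

**(ii)** We first show that
$$w(c)\ge\tfrac\tau7\operatorname{osc}(c).\tag{9}$$
Choose $y^\pm$ with $c(y^+)>c(y^-)$, and let $P_0,P_1$ be as in Appendix A.2. By honesty, the event $h_U(c)<P_1c$ has probability at most $\delta$ under $P_1$. By (4), it has probability less than $1/2$ under $P_0$. Thus
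$$w(c)\ge P_1c-P_0c=\tfrac\tau7\big(c(y^+)-c(y^-)\big).$$
Taking the supremum over $y^\pm$ gives (9).

If $\log(1/\delta)>N$, then $\tau=1$, and $|\widehat P_Nc-Pc|\le\operatorname{osc}(c)\le7w(c)$ always holds. Otherwise, apply (i) with $\beta=\delta$. Since $\log(1/\delta)\ge\log4$, the right side of (i) is at most
$$8w(c)+66\,\tau\operatorname{osc}(c)\le470\,w(c).$$
In both cases $P\in B$ with probability at least $1-\delta$. On that event,
$$h_B(c)\le\widehat P_Nc+470\,w(c)\le Pc+940\,w(c).\qquad∎$$

### B.4. Proof of Theorem 4.4

**(ii)** For the lower bound, take $c$, $y^\pm$, $P_0$ and $P_1$ as in the proof of (9), and set $t=(P_0c+P_1c)/2$. On this fixed problem, honesty gives $\Pr_{P_1}[h_U(c)\le t]\le\delta$. By (4), DRO declines with probability more than $1/2$ under $P_0$. Its regret is then $\frac\tau{14}(c(y^+)-c(y^-))$. Hence $R_\infty\ge D\tau/28$.

For the upper bound, put $a=D\sqrt{\log(1/\delta)/(2N)}$ and $U=\{Q:Qc\le\widehat P_Nc+a\}$. By Hoeffding's inequality, $P\in U$ with probability at least $1-\delta$. Since $\widehat P_N\in U$, we have $\widehat P_Nc\le h_U(c)\le\widehat P_Nc+a$. The expected regret is at most
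$$\min\{D,\ a+D/(2\sqrt N)\}=O(D\tau).$$

**(iii)** Let an honest $b$-bit rule have worst-case regret $R$. Fix points $y_j^\pm$ for $j\in[N]$, and apply Lemma 4.3 to the point masses. On $G\cap(-G)$, which contains at least half of the cube,
$$F(\gamma):=\sup_c|\Gamma(\gamma,c)|\le16R+72D\sqrt{(b+1)/N}.$$
Changing one sign changes $F$ by at most $2D/N$. The first bound in (2) therefore gives
$$\mathbb E_\gamma F\le16R+74D\sqrt{(b+1)/N}.$$
By Jensen's inequality and swapping within pairs, as in Appendix B.3, $\mathcal E_N$ is at most the supremum of $\mathbb E_\gamma F$ over the points. This proves (iii).

**(i)** The lower bound follows by combining (iii) at $b=0$ with $R_0\ge R_\infty\ge D\tau/28$ and $N^{-1/2}\le\tau$.

For the upper bound, let $Z=\sup_c|\widehat P_Nc-Pc|$ and
$$U=\Big\{Q:\ \sup_c|Qc-\widehat P_Nc|\le\mathcal E_N+a\Big\}.$$
By Appendix A.1, $P\in U$ with probability at least $1-\delta$. For any problem and any decision $x$,
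$$P\ell(\hat x,\cdot)\le h_U(\ell(\hat x,\cdot))+Z\le h_U(\ell(x,\cdot))+Z\le P\ell(x,\cdot)+\mathcal E_N+a+2Z .$$
The regret is also at most $2D$. Its expectation is thus at most $\min\{2D,\,3\mathcal E_N+a\}=O(\mathcal E_N+D\tau)$. ∎

### B.5. Proof of Theorem 4.5

Put $M=4N^2$. Draw a population of $M+N$ independent points from $P$, and then draw $N$ indices uniformly with replacement. Given the population, the selected points are an independent sample from its empirical distribution. The rule therefore fails to cover that distribution with probability at most $1/4$.

The indices are distinct with probability at least $1-N^2/(2M)=7/8$. Conditionally on this event, the selected points $X$ and the remaining points $Y$ are independent samples from $P$, of sizes $N$ and $M$. Writing $P_{X,Y}$ for their pooled empirical distribution, we get
$$\Pr[U(X)\text{ does not cover }P_{X,Y}]\le\tfrac27 .$$

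Let $\omega$ consist of $X$ and the seed, and define
$$A(\omega)=\{Y\in\Xi^M:\ U\text{ covers }P_{X,Y}\}.$$
By Markov's inequality, $P^M(A(\omega))<1/7$ with probability at most $1/3$.

Let $Y'$ be an independent ghost sample of size $M$. Call $(Y',\omega)$ *bad* if $P^M(A(\omega))\ge1/7$ and $d_H(Y',A(\omega))>3\sqrt M$. By (2), this has probability at most $1/32$. So, with probability at least $3/4$, the ghost satisfies $\Pr_\omega[(Y',\omega)\text{ is bad}]\le1/8$.

Fix such a ghost, with empirical distribution $\widehat P'$. With probability at least $1-\frac13-\frac18>\frac12$ over $\omega$, the set $U$ covers some $P_{X,Y}$ with $d_H(Y,Y')\le3\sqrt M$. The total variation distance between $P_{X,Y}$ and $\widehat P'$ is then at most $(N+3\sqrt M)/M\le2/N$. Thus, for each $c$,
$$\Pr\big[h_U(c)\ge\widehat P'c-2\operatorname{osc}(c)/N\big]>\tfrac12 .$$
This event must intersect $\{h_U(c)\le Pc+w_P(c)\}$, which has probability at least $1/2$. The first assertion follows.

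For the second assertion, put $F=\sup_c(\widehat P'c-Pc)$. By Appendix A.1 and Chebyshev's inequality, $F\ge\mathbb EF-D/\sqrt M$ with probability at least $3/4$. Intersecting with the event of the first assertion gives
$$\sup_cw_P(c)\ge\mathbb EF-3D/N .$$
Finally, if $0<v<w_P(c)$, then DRO declines the problem $(c,Pc+v)$ with probability more than $1/2$. Hence $\operatorname{Reg}(U,P)\ge\frac12\sup_cw_P(c)$. ∎

### B.6. Proof of Theorem 5.1

For $h>0$, write $\varphi_h(z)=(1-\|z-z_0\|_\infty/h)_+$. Then $\mathbb E\varphi_h\le(2h)^k$. When $k=0$, take $\varphi_h=1$.

**Step 1: the first term of the lower bound.** Put $\lambda=(2^{k+3}N)^{-1/(k+2)}\le1/2$, and let $y^{(1)}$ be the first coordinate of $y$. Under $L_0$, let $y$ be uniform and independent of $z$. Under $L_1$, let its conditional density be
$$1+\lambda\varphi_\lambda(z)\operatorname{sign}\big(y^{(1)}-\tfrac12\big).$$
Both models satisfy (1), because $|\int c(y)\operatorname{sign}(y^{(1)}-\frac12)\,dy|\le1/4$ for $c\in\mathcal C$.

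The divergence between the laws of the $N$ observations is at most
$$N\lambda^2(2\lambda)^k=\tfrac18<\tfrac12\log\tfrac43 .$$
For $c(y)=y^{(1)}$, the two expected costs at $z_0$ differ by $\lambda/4$. Take $t$ to be their midpoint. By honesty and (3) at level $1/4$, DRO declines with probability more than $1/2$ under $L_0$. The expected regret is at least $\lambda/16$, for every $b\le\infty$.

**Step 2: a hypercube model.** Let $b<\infty$, and set
$$m=\Big\lceil\max\big\{N^{1/(d+2k)},\ (288^2(b+1))^{1/d}\big\}\Big\rceil,\qquad M=m^d,\qquad r=\frac1{4m}.$$
Let $p_1,\dots,p_M$ be the centers of the grid cubes of side $1/m$, and put $C_j=p_j+[-r,r]^d$. Let $\nu_j^-$ be uniform on the half of $C_j$ where $|y^{(1)}-p_j^{(1)}|\le r/2$, and let $\nu_j^+$ be uniform on the other half. Both have mean $p_j$. Every $P_\varepsilon$ has density at most $2^{d+1}$.

We claim that
$$|P_\varepsilon c-\bar Pc|\le2r^2\qquad\text{for all }c\in\mathcal C .\tag{10}$$
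Restrict $c$ to a line parallel to the first axis that passes through a row of the cubes $C_j$, and call the restriction $g$. For a cube centered at $a$ on this line, the function $\psi(v)=\frac12(g(a+v)+g(a-v))$ is nondecreasing on $[0,r]$. The line's contribution to $\Delta_j(c)$ therefore lies between $0$ and
$$\psi(r)-\psi(0)\le\tfrac r2\big(g'(a+r)-g'(a-r)\big),$$
where $g'$ is the right derivative. Along the row, these bounds sum to at most $r$. Averaging over lines and summing over the $m^{d-1}$ rows gives $\frac1M\sum_j|\Delta_j(c)|\le r/m=4r^2$. This proves (10).

Put $h=2r^2$ and
$$P_z=\bar P+\varphi_h(z)(P_\varepsilon-\bar P).$$
By (10), condition (1) holds, and $P_{z_0}=P_\varepsilon$. An observation can be generated as follows. Draw $z$. With probability $\varphi_h(z)$, draw a uniform label $j\in[M]$ and then $y\sim\nu_j^{\varepsilon_j}$. Otherwise, use label $0$ and draw $y\sim\bar P$. Each nonzero label has probability
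$$q\le(2h)^k/M\le m^{-d-2k}\le1/N .$$
This is a hypercube model, so Lemma 4.3 applies.

**Step 3: the second term of the lower bound.** Since $G$ contains three quarters of the cube, some $\gamma\in G$ has at least $M/2$ positive entries. Put $\sigma_j=(1+\gamma_j)/2$ and
$$\tilde c(y)=\max_j\Big\{2p_j^\top y-\|p_j\|^2+\sigma_j\,r\,|y^{(1)}-p_j^{(1)}|\Big\}.$$
This function has at most $2M$ affine pieces and is $3\sqrt d$-Lipschitz.

On $C_j$, the $j$th term attains the maximum. To see this, write the $i$th term as
$$\|y\|^2-\|y-p_i\|^2+\sigma_ir|y^{(1)}-p_i^{(1)}|,$$
and let $y\in C_j$ and $i\ne j$. In each coordinate where $p_i$ and $p_j$ differ, $y$ is at distance at least $3r$ from $p_i$ and at most $r$ from $p_j$. There are two cases.

- If they differ in the first coordinate, that coordinate contributes at most $-6r^2$ to term $i$ and at least $-r^2$ to term $j$. The other coordinates do not favor term $i$.
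- If they agree in the first coordinate, another coordinate lowers term $i$ by at least $8r^2$ relative to term $j$. The absolute-value term raises it by at most $r^2$.

It follows that $\Delta_j(\tilde c)=\sigma_jr(\frac34r-\frac14r)=\sigma_jr^2/2$. The normalized cost $c=(\tilde c-\tilde c(0))/(3\sqrt d)$ belongs to $\mathcal C$, and it satisfies
$$\alpha(c)=\frac{r^2}{6\sqrt d},\qquad\Gamma(\gamma,c)\ge\frac{\alpha(c)}2 .$$
Since $s\le1/288$, Lemma 4.3 gives expected regret at least $\alpha(c)/64$. This has order $m^{-2}\asymp(N^{d/(d+2k)}+b)^{-2/d}$.

**Step 4: the upper bounds.** For $h\in(0,1]$, keep the $n$ observations with $\|z_i-z_0\|_\infty\le h$. Given $n$, their $y$-values are independent draws from a mixture $P'$, and $|P'c-P_{z_0}c|\le h$ for all $c\in\mathcal C$. Let $\widehat P$ be their empirical distribution, and put $a_n=\sqrt{d\log(1/\delta)/(2n)}$. If $n=0$, return $\mathcal P$, whose regret is at most $\sqrt d$.

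The count $n$ is binomial with success probability at least $h^k$, so $\mathbb E(n+1)^{-1}\le(Nh^k)^{-1}$. By Jensen's inequality, $\mathbb E(n+1)^{-\theta}\le(Nh^k)^{-\theta}$ for $0<\theta\le1$.

First consider the prediction-focused set
$$U=\Big\{Q:\ \sup_c|Qc-\widehat Pc|\le h+\mathcal E_n+a_n\Big\}.$$
It contains $P_{z_0}$ with probability at least $1-\delta$, and it always contains $\widehat P$. By (5), its expected regret is $O(h+(Nh^k)^{-2/d})$. Taking $h=N^{-2/(d+2k)}$ gives $O(N^{-2/(d+2k)})$.

Next, by Appendix A.3, choose an $\eta$-net of $\mathcal C$ with at most $2^b$ members and $\eta=O((b+1)^{-2/d})$. Given the problem $(c,t)$, select a member $g$ within $\eta$ of $c$, and return
$$U=\{Q:\ Qg\le\widehat Pg+h+a_n\}.$$
When $b=\infty$, take $g=c$ and $\eta=0$. This is a $b$-bit rule, and it contains $P_{z_0}$ with probability at least $1-\delta$ by Hoeffding's inequality. Moreover,
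$$\widehat Pc\le h_U(c)\le\widehat Pc+2\eta+h+a_n .$$
With $h=N^{-1/(k+2)}$, its expected regret is $O(\eta+N^{-1/(k+2)})$. The better of the two rules attains the claimed order. ∎

### B.7. Proofs of Propositions 6.1 and 6.2

**Proposition 6.1.** Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. By a union bound, there are $2N$ unit vectors $v_j^\pm$ with pairwise inner products at most $1/2$.

Apply Lemma 4.3 with $M=N$ and the point masses at $v_j^\pm$. For any $\gamma\in G$, take
$$c(y)=\max\Big\{0,\ \max_j\,\langle v_j^{\gamma_j},y\rangle-\tfrac12\Big\}.$$
Then $c(v_j^{\gamma_j})=1/2$ and $c(v_j^{-\gamma_j})=0$, so $\Gamma(\gamma,c)=\alpha(c)=1/2$. Since $s\le1/144$, the expected regret is at least $\frac12(\frac1{16}-\frac1{32})=\frac1{64}$. ∎

**Proposition 6.2.** Let $A$ bound the density from above. Put $M=4N^2$, $m=\lceil(2AM)^{1/d}\rceil$ and $r=1/(2m)$. Let $p_j$ be the centers of the $m^d$ grid cubes, and define
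$$\phi_j(y)=(r^2-\|y-p_j\|^2)_+ .$$
The sets $\{\phi_j>0\}$ are disjoint. For any set $T$ of indices, therefore,
$$\|y\|^2+\sum_{j\in T}\phi_j(y)=\max\Big\{\|y\|^2,\ \max_{j\in T}\big(2p_j^\top y-\|p_j\|^2+r^2\big)\Big\}.$$
This function is convex and $2\sqrt d$-Lipschitz on $\Xi$. Optimizing over $T$ and using $\mathbb E\widehat P_M=P$, we obtain
$$2\sqrt d\ \mathbb E\sup_{c\in\mathcal C}(\widehat P_Mc-Pc)\ge\sum_j\mathbb E(\widehat P_M\phi_j-P\phi_j)_+=\sum_j\mathbb E(P\phi_j-\widehat P_M\phi_j)_+ .$$

Each set $\{\phi_j>0\}$ has probability at most $Am^{-d}\le1/(2M)$, so it contains no sample point with probability at least $1/2$. The last sum is thus at least $\frac12\sum_jP\phi_j$. Since the density is bounded below, this is at least a constant times $m^{-2}\asymp N^{-4/d}$. For $d\ge5$ and large $N$, this dominates the term $3D/N$ in Theorem 4.5, which completes the proof. ∎
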